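# FEEDBACK SETS THE HORIZON: Forecasting Adaptive Test-Time Scaling from Static Response Banks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response bank with $N$ attempts per question supports direct evaluation up to budget $N$. Recent work determines how far beyond $N$ pass@k can be forecast. Deployed systems also adapt: they change the decoder, test, or rubric after every attempt. We determine the forecasting horizon for such policies, up to subpolynomial factors. If each attempt returns one of $L$ feedback labels, a static bank on $M$ questions forecasts every adaptive policy up to a budget of about $N\min\{N,\log M\}/L$. The bound does not depend on the policy's memory, the number of available decoders and graders, or the dependence among their verdicts. A nonadaptive policy already meets this limit. The proof compresses many adaptive observations into a few queries to large virtual samples, and then replaces those samples by signed estimators computed from the bank.

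## 1 INTRODUCTION

Repeated-sampling evaluation separates the number of recorded attempts $N$ from the reporting budget $k$. *Success Has a Shape* (Anonymous, 2026) reports the probability of at least $t$ successes in $k$ attempts for every $t$, and extends this profile to categorical rubrics. It notes that reporting at $k>N$ depends on the sampling model and needs prior checks. It also finds that different thresholds favor different temperatures, and leaves adaptive test-time scaling as a future direction.

These observations lead to one question: **how much does a static bank determine about a policy that adapts and runs far longer than the bank?**

For pass@k, consistent forecasting is possible exactly when $k=o(N\min\{N,\log M\})$ (Zhang et al., 2026). That target depends on one success probability per question. An adaptive policy with binary feedback can choose among exponentially many graders, all correlated because they inspect the same responses. We show that its horizon is nevertheless the same, up to a factor $N^{o(1)}$.

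The contributions are:

1. a forecast for every adaptive policy with $L$ feedback labels, using $\log M\le (kL/N)\,(kL)^{o(1)}$ (Theorem 1);
2. a lower bound of order $kL/(N\log L)$ on $\log M$, with exact non-identification once $k$ is of order $N^2\log L/L$ (Theorem 2);
3. the resulting horizon exponent (Corollary 3).

## 2 POLICIES AND BANKS

### 2.1 Records

Let $\mathcal X$ be a finite set of *records*, of any size. A record may contain one response from each decoding configuration, together with everything needed to grade them. Question $i$ has an unknown record law $\pi_i$. Its bank row consists of $N$ independent draws from $\pi_i$, and the $M$ rows are independent. We write $\pi(g)=\mathbb E_{X\sim\pi}g(X)$.

### 2.2 Adaptive Policies and Their Profiles

A *grader* maps each record to a probability vector on $L$ labels.

**Definition 1 (Policy).** A $(k,L,m)$-policy runs for $k$ steps. At each step it uses its history and private randomness to choose a grader, and receives the label of a fresh record. At most $m$ times, after seeing the label, it may *retain* the record and read it in full. Its payoff is a function of the final history with values in $[0,1]$.

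Let $V(\pi)$ be the expected payoff. The target is the benchmark value $M^{-1}\sum_iV(\pi_i)$. The policy may depend on the question in a known way.

The definition covers the following settings.

- **Profiles and utilities.** Include correctness in the label, even if the policy does not act on it. Every tail coordinate and linear utility is then a payoff.
- **Adaptive decoding.** A grader selects a configuration and scores its response. Any bandit rule over temperatures or prompts is a policy.
- **Adaptive verification.** Tests, thresholds, and rubric weights may depend on all earlier feedback.
- **Best-of-$k$ with a real-valued verifier.** Retain a record when it beats the incumbent. More than $m$ improvements occur with probability at most $(k+1)2^{-m}$.

### 2.3 Why Static Reductions Fail

Replay exhausts a row after $N$ steps. Resampling from the row introduces errors of order $N^{-1/2}$ in label probabilities, which a policy with $k\gg N$ can detect. Merging $A$ binary graders into one categorical rubric creates $2^A$ labels. By Theorem 2 below, general payoffs on such a rubric allow almost no extrapolation once $2^A$ is comparable to $N$.

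## 3 THE FORECASTING HORIZON

Throughout, $c$ and $C$ denote positive absolute constants.

### 3.1 Every Policy Can Be Forecast

**Theorem 1 (Adaptive forecasting).** *Let $N\le k$, $L\ge2$, and $0<\varepsilon\le1/4$. Put*

$$
\kappa=\frac{kL}{N},\qquad \ell=(m+1)\log\frac{kL}{\varepsilon},\qquad
D=\kappa\,\ell^{C}\exp\!\big(C\sqrt{\log\kappa\,\log\ell}\big).
$$

*If $D\le N$, every $(k,L,m)$-policy has a score $\psi:\mathcal X^N\to[-e^D,e^D]$ such that*

$$
\big|\mathbb E_\pi\psi(X_1,\dots,X_N)-V(\pi)\big|\le\varepsilon
\qquad\text{for every }\pi. \tag{1}
$$

Average the score over rows. By Hoeffding's inequality, any $P$ policy–payoff pairs are simultaneously forecast within $2\varepsilon$, with probability at least $1-\alpha$, when

$$
M\ge 2e^{2D}\varepsilon^{-2}\log(2P/\alpha). \tag{2}
$$

Taking $P=k$ gives a simultaneous band for a policy's whole profile. The guarantee holds on every fixed benchmark and uses no prior.

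### 3.2 The Dependence on Feedback Is Necessary

A *population* is a distribution over record laws. Its *row law* is the law of $N$ records from one question drawn from that population.

**Theorem 2 (Lower bound).** *Let $2\le L\le N$ and $k\ge CN\log L$. There are a $(k,L,0)$-policy that always uses the same grader, and populations $F_0,F_1$, with these properties.*

1. *$V\le0.01$ on the support of $F_0$, and $V\ge0.99$ on the support of $F_1$.*
2. *Their row laws are within $\exp(-c\kappa/\log L)$ in total variation.*
3. *Their row laws are identical if $\kappa\ge CN\log L$.*

Suppose $M\le\frac14\exp(c\kappa/\log L)$. The two bank laws are then within $1/4$ in total variation. Every estimator therefore errs by at least $0.49$, with probability at least $3/8$, on some fixed benchmark. In case 3 this holds for every $M$.

### 3.3 The Horizon Exponent

**Corollary 3.** *Fix $\varepsilon\in(0,1/4]$, $\mu>0$, and $\nu\in[0,1)$. Let $\log M=N^{\mu+o(1)}$, $2\le L=N^{\nu+o(1)}$, and $m\le N^{o(1)}$. Let $k^*$ be the largest budget at which every policy can be forecast within $\varepsilon$, with probability at least $2/3$, on every benchmark. Then*

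$$
k^*=N^{\,1+(\min\{\mu,1\}-\nu)_++o(1)}.
$$

*Proof.* Replay gives $k^*\ge N$. For $N\le k\le N^2$ we have $D=\kappa N^{o(1)}$, so Theorem 1 and (2) apply when $\kappa\le N^{\min\{\mu,1\}-\delta}$ for any fixed $\delta>0$. Theorem 2 gives the converse. Q.E.D.

Equation (1) also has a consequence outside evaluation. The acceptance probability of any sequentially interactive protocol that extracts one bit from each of $k$ samples is uniformly approximated by a polynomial in $\pi$ of degree $k^{1/2+o(1)}$. Such protocols therefore need $N^{2-o(1)}$ samples to distinguish two mixtures of i.i.d. sequences that have the same $N$-dimensional marginals. With unrestricted access, $O(N\log N)$ samples can suffice, by Theorem 2 with $L=N$.

## 4 RELATED WORK

Singh & Singh (2026) study what a fixed-depth bank identifies about pass@k. Liu (2026) gives sharp two-moment bounds for binary voting. The closest result is the pass@k horizon of Zhang et al. (2026), and Lin et al. (2026) obtain related minimax rates for thresholds of the success probability. All of these concern one latent probability per question. Theorem 1 treats record laws of arbitrary dimension and arbitrary adaptive choices, at the price of a subpolynomial factor. Replay evaluation of adaptive policies (Li et al., 2011) spends at least one logged observation per simulated step.

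The one-bit sampling oracle and its simulation by statistical queries appear in Feldman et al. (2017). Lemma 3 below gives a simulation in which the number of queries falls almost in inverse proportion to the sample size behind them.

Several ingredients are known. Signed extrapolation goes back to Good & Toulmin (1956), with the logarithmic range established by Orlitsky et al. (2016). Its complex-analytic treatment follows Polyanskiy et al. (2017). Lemma 3 combines rejection sampling with the idea of a Bernoulli factory (Keane & O'Brien, 1994) and with color-coding (Alon et al., 1995). Approximating each branch of an algorithm to very small error follows Sherstov (2018). The lower bound uses classical moment matching.

## 5 CONCLUSION: STRENGTHS, LIMITATIONS & FUTURE DIRECTIONS

The number of feedback labels determines the exponent of the forecasting horizon. Adaptivity, unlimited memory of the labels, and an unlimited choice of graders leave that exponent unchanged.

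The bounds do not match up to constants. They differ by polylogarithmic factors and by $\exp(O(\sqrt{\log\kappa\log\ell}))$. The estimator is not computationally efficient, and its constants are too large for present benchmarks. A prompt rewritten from an earlier response is covered only if the bank contains that configuration. Whether small working memory can replace the bound on $L$ remains open.

## A HOW TO READ THE PROOFS: FROM VIRTUAL SAMPLES TO POLICIES

Appendix B shows that $q$ adaptive mean queries to a virtual sample of size $n$ can be emulated by a score of magnitude roughly $e^{nq/N}$. Appendix C replaces $b$ adaptive steps by a few steps that each need about $b$ times more data. Appendix D iterates this replacement, keeping $nq$ close to $kL$ at every level. Appendix E proves the lower bound.

Besides scalar Chernoff, Hoeffding, and Bernstein bounds, we use the following consequence of Pinelis (1994, Theorem 3.4).

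**Martingale bound.** Suppose a Hilbert-valued martingale $Y_j$ starts at zero, its increments have norm at most $a$, and their conditional second moments sum to at most $a^2$. Then $\Pr(\max_j\|Y_j\|>Ca\lambda)\le2e^{-\lambda}$ for $\lambda\ge1$.

## B EMULATING VIRTUAL SAMPLES

### B.1 Powers of a Characteristic Function

**Lemma 1.** *Let $n\ge N_0$, $0<\beta\le1/2$, and $A=C(n/N_0)\log(n/\beta)$. Suppose $A\le N_0$. For each $u:\mathcal X\to\{z\in\mathbb C:|z|=1\}$, there is an estimator of $\pi(u)^n$ from $N_0$ records with bias at most $\beta$ and modulus at most $e^A$. It depends continuously on $u$.*

*Proof.* For $|z|=1$ and $\operatorname{Re}\sigma>0$, put

$$
\varphi_\sigma(z)=\frac{1-z}{1+(\sigma-\frac12)(1-z)},\qquad
\Phi(\sigma)=\exp\{-n\,\pi(\varphi_\sigma\circ u)\}.
$$

If $z\ne1$, then $1/\varphi_\sigma(z)=\sigma+iy$ for a real $y$. Hence $\Phi$ is analytic and bounded by one on the right half-plane. We first estimate $\Phi(1/2)=\exp\{-n\pi(1-u)\}$.

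Let $r=4n/N_0$ and $G\sim\mathrm{Poisson}(N_0/4)$. The product

$$
\prod_{j\le G}\big(1-r\varphi_\sigma(u(X_j))\big)
$$

is unbiased for $\Phi(\sigma)$. When $\operatorname{Re}\sigma\ge r/2$, its modulus is at most one, because $|\sigma+iy-r|\le|\sigma+iy|$.

Substitute $\sigma=r(1+\zeta)/(1-\zeta)$ and expand $\Phi=\sum_ja_j\zeta^j$. Then $|a_j|\le1$. On the circle $|\zeta|=1/3$ we have $\operatorname{Re}\sigma\ge r/2$. Cauchy's formula therefore gives an unbiased estimator of $a_j$ with modulus at most $3^j$.

The point $\sigma=1/2$ corresponds to $\zeta_0$ with $|\zeta_0|\le e^{-1/r}$. Keeping the first $d$ terms gives bias at most $2re^{-d/r}$ and modulus at most $3^d$.

Set the estimator to zero when $G>N_0$, and average over $G$. Since $\Pr(G>N_0)\le e^{-N_0/2}$, this adds at most $3^de^{-N_0/2}$ to the bias. For $d=\lceil r\log(12r\sqrt n/\beta)\rceil$, the total bias is at most $\beta/(3\sqrt n)$.

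Finally,

$$
\pi(u)^n=\frac{n!\,e^n}{n^n}\int_0^{2\pi}e^{-in\theta}\exp\{-n\pi(1-e^{i\theta}u)\}\,\frac{d\theta}{2\pi},
$$

and the prefactor is at most $3\sqrt n$. Apply the estimator inside the integral. Q.E.D.

### B.2 Adaptive Queries to Several Pilots

Fix an integer $T$. A *pilot of size $n$* is an unseen sample of $n$ records. A *query* is a function $g$ with $\|g\|_\infty\le T$. Its answer is the pilot average of $g$, rounded randomly and without bias to an adjacent multiple of $1/T$.

**Lemma 2.** *Consider a randomized algorithm with output in $[0,1]$ and access to $H\le N$ independent pilots. Pilot $h$ has size $n_h\le T$ and receives at most $q_h\ge1$ queries, whatever the answers. Let $T\ge H/\varepsilon$ with $\varepsilon\le1/4$, and put*

$$
W=\sum_{h:\,n_h>N/H}n_hq_h .
$$

*If $CH^2W\log T\le N^2$, then the expected output has an estimator from $N$ records with bias at most $\varepsilon$ and modulus at most $\exp(CHW\log T/N)$.*

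*Proof.* Give each pilot its own $N_0=\lfloor N/H\rfloor$ records. Realize the pilots of size at most $N_0$ directly. Condition on them, on their rounding randomness, and on the algorithm's private randomness. Pad the algorithm so that each remaining pilot receives exactly $q_h$ queries.

A tuple $a=(a^h)_h$ of answer sequences determines all queries and the output. There are at most $B_h=(2T^2+1)^{q_h}$ choices of $a^h$. The probability of $a$ is $\prod_hw_h(a)$, where $w_h(a)$ is the probability that pilot $h$ gives answers $a^h$ to the queries determined by $a$.

An average $x$ is rounded to the grid point $y$ with probability $(1-T|x-y|)_+$. This triangular function is a characteristic function in $x-y$. Thus $w_h(a)$ is an average of terms

$$
e^{-i\sum_j\xi_ja^h_j}\;\pi\big(e^{i\sum_j\xi_jg_j/n_h}\big)^{n_h}.
$$

Lemma 1 estimates it with bias at most $\beta_h=\varepsilon/(2HB_h)$ and modulus at most $\exp(Cn_hq_h\log T/N_0)$.

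Multiply these independent estimators, weight by the output, and sum over $a$. Then take the real part and average over the auxiliary randomness. This gives the modulus bound.

To bound the bias, expand the product according to the nonempty set $U$ of factors that contribute their error. For fixed $(a^h)_{h\in U}$,

$$
\sum_{(a^h)_{h\notin U}}\ \prod_{h\notin U}w_h(a)=1,
$$

since these are the probabilities obtained by running the algorithm with the answers in $U$ scripted. The bias is therefore at most $\prod_h(1+\beta_hB_h)-1\le\varepsilon$. Q.E.D.

## C COMPRESSING ADAPTIVE STEPS

### C.1 Dice and Procedures

A *die* is a tuple of real functions $(g_1,\dots,g_L)$ on $\mathcal X$ with $\sum_cg_c\equiv1$. Write $p_c=\pi(g_c)$. The die is *valid at scale $n\ge1$* if every face $c$ satisfies

$$
\|g_c\|_\infty\le n,\qquad \operatorname{Var}_\pi(g_c)\le np_c,\qquad
\text{and}\quad\big(g_c\ge0\ \text{ or }\ p_c\ge\tfrac14\big). \tag{3}
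$$

Rolling a valid die returns $c$ with probability $p_c$. Every grader is valid at scale one.

A *$(K,L,n)$-procedure* has $K$ steps. Each step consists of a private computation followed by one roll. The output lies in $[0,1]$, unless the procedure rolls an invalid die, in which case the output is the failure symbol $\bot$. Giving up counts as rolling an invalid die. The instructions of a procedure do not depend on $\pi$, although validity does.

**Lemma 3.** *Let $1\le b\le K$, and let $\Lambda\ge C\log(2KLn)$ be an integer. Put*

$$
K'=10\Lambda^2\lceil K/b\rceil,\qquad n'=\Lambda^7bLn,
$$

*and let $T\ge n'$. For each $(K,L,n)$-procedure $P$, there is a $(K',2,n')$-procedure $P'$, with access to a new pilot of size $n'$, whose output satisfies*

$$
d_{\rm TV}(P,P')\le C\Lambda\Pr(P=\bot)+e^{-\Lambda/2}\qquad\text{for every }\pi.
$$

*Each step of $P'$ runs the private computations of at most $b$ steps of $P$ and makes at most $bL$ queries to the new pilot.*

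The proof occupies the rest of this appendix. Set

$$
\lambda=4\Lambda^2,\qquad \eta=\frac1{100bL},\qquad \gamma=\frac1{100C_0\lambda},
$$

where $C_0\ge1$ is the absolute constant in (7) below.

### C.2 Construction

Split $P$ into blocks of at most $b$ steps. We sample each block by rejection. A *trial* starts from the history at the beginning of the block and has two stages.

**Proposal.** At each step, query all faces of the chosen die, obtaining answers $\hat p_c$. Call a face *rare* if $\hat p_c\le2\eta$, and *common* otherwise. Give common faces weight $\hat p_c$ and rare faces weight $8\eta$. Let $Z$ be the total weight, and draw a face in proportion to its weight.

If the face is rare, *confirm* it by rolling the die $(g_c/(8\eta),\,1-g_c/(8\eta))$. Reject the trial unless the first face appears.

For a face $c$, define $f_c=g_c/\hat p_c-1$ if it is common and $f_c=0$ if it is rare. Write $f_i$ for the function selected at step $i$, and put $z_i=\pi(f_i)$.

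**Acceptance.** Reject with probability $1-\frac12\prod_iZ_i$. Otherwise choose $d\in\{1,\dots,\Lambda\}$ with probability $8^{-d}d^d/d!$. These probabilities sum to less than one. With the remaining probability, decide by a fair coin.

Given $d$, assign the steps independently and uniformly to classes $S_1,\dots,S_d$. Let $G_r$ be the function $8\sum_{i\in S_r}f_i$, clipped to $\pm8C_0\lambda n/\eta$. Roll the dice $((1+G_r)/2,(1-G_r)/2)$ for $r\le d$, and read their faces as $+1$ and $-1$. Accept if the product of these signs is $+1$.

**Caps.** Give up if a die of $P$ has $\|g_c\|_\infty>n$, if $|Z_i-1|>1/(10b)$, if a trial needs more than $\Lambda$ confirmations, or if $5\Lambda$ trials are all rejected. Pad each trial at its end to $2\Lambda$ rolls, and each block to $5\Lambda$ trials, using fair coins. This gives the stated counts.

### C.3 Accuracy and Concentration

Call the answers for a valid die *accurate* if

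$$
|\hat p_c-p_c|\le\gamma\sqrt{\eta(p_c+\eta)}\qquad\text{for all }c. \tag{4}
$$

If the die is independent of the pilot, Bernstein's inequality gives (4) with probability at least $1-2Le^{-\lambda}$. The rounding error is at most $1/T\le\gamma\eta/2$.

Assume validity and (4). Rare faces then have $p_c\le4\eta$ and $\hat p_c\ge-\eta$. Common faces have $p_c\ge\eta$ and $\hat p_c\ge p_c/2$. Since $|\sum_c\hat p_c-1|\le L/T$, we get $|Z-1|\le1/(10b)$.

A rare face has $g_c\ge0$, by (3). The first face of its confirmation die has mean $p_c/(8\eta)\le1/2$ and variance at most $n/(8\eta)$ times that mean. The confirmation die is therefore valid at scale $n'$.

Let $\|\cdot\|$ be any of the Hilbert seminorms

$$
\frac{|\pi(f)|}{\gamma},\qquad \sqrt{\frac\eta n}\,\|f\|_{L^2(\pi)},\qquad \frac\eta n|f(x)|\quad(x\text{ fixed}).
$$

By (3) and (4), every face satisfies $\|g_c-\hat p_c\|\le C\sqrt{\eta(p_c+\eta)}$. Hence

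$$
\|f_c\|\le C\sqrt{\eta/p_c}\le C\quad(c\text{ common}),\qquad
\sum_cp_c\|f_c\|^2\le C\eta L. \tag{5}
$$

For common faces, $p_cf_c=(1+\pi(f_c))(g_c-\hat p_c)$. Since $\sum_cg_c\equiv1$,

$$
\sum_cp_cf_c=\Big(1-\sum_c\hat p_c\Big)-\sum_{c\ \rm rare}(g_c-\hat p_c)+\sum_{c\ \rm common}\pi(f_c)(g_c-\hat p_c). \tag{6}
$$

Each of the three terms has seminorm at most $C\eta L$.

Now fix the pilot and the starting history. In the *reference experiment*, run the true block while making the same queries. Stop before the first invalid or inaccurately answered die. Since $b\eta L=1/100$, equations (5) and (6) bound the increments, total conditional variance, and total drift of $\sum_if_i$ by absolute constants. For each fixed set $S$ of steps and each seminorm, the martingale bound gives

$$
\Pr\Big(\max_j\Big\|\sum_{i\in S,\ i\le j}f_i\Big\|>C_0\lambda\Big)\le2e^{-\lambda}. \tag{7}
$$

The same argument applied to $z_i^2/\gamma^2$ gives $\sum_iz_i^2\le C_0\lambda\gamma^2$, except with probability $2e^{-\lambda}$. The constant $C_0$ does not depend on $\gamma$.

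### C.4 The Law of an Accepted Block

Say that *trouble* occurs at the first invalid or inaccurately answered die, or when a prefix first has $|\sum z_i|>1/100$ or $\sum z_i^2>1/100$. Let $\tau$ be its probability in the reference experiment.

Ignore the cap on confirmations for now. Relative to the reference experiment, a prefix that survives the proposal stage has density

$$
\prod_i\frac1{Z_i(1+z_i)}. \tag{8}
$$

Since $|z_i|\le3\gamma$, this density is at most $3$ up to and including the first trouble. A trial therefore meets trouble with probability at most $3\tau$. Each step proposes a rare face with probability at most $9\eta L$, so the cap changes probabilities by at most $e^{-\Lambda}$.

Consider a trouble-free path. Call the class assignment *good* if every class satisfies the bound in (7) for the first two seminorms, and is clipped on a set of $\pi$-mass at most $e^{-\lambda/2}$. Apply (7) with the third seminorm, integrate over $x$, and use Markov's inequality. The reference probability of a trouble-free path with a bad assignment is then at most $6\Lambda e^{-\lambda/2}$.

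For a good assignment, all acceptance dice are valid at scale $n'$. Indeed, $\|G_r\|_\infty\le C\lambda n/\eta$, $\pi(G_r^2)\le C\lambda^2n/\eta$, and $|\pi(G_r)|\le1/2$. Clipping changes $\pi(G_r)$ by at most $Cb(n/\eta)e^{-\lambda/2}\le e^{-2\Lambda}$.

Replace each sign mean by its formal value $8\sum_{i\in S_r}z_i$. The product of these values has modulus at most $(8b)^\Lambda\le e^{\Lambda^2}$. After averaging over paths and assignments, including bad assignments, this replacement costs at most $Ce^{-\Lambda}$.

Let $e_d(z)$ denote the elementary symmetric polynomial of degree $d$. Averaging over class assignments gives

$$
\mathbb E\prod_{r=1}^d\sum_{i\in S_r}z_i=\frac{d!}{d^d}\,e_d(z).
$$

The formal acceptance probability is thus

$$
\frac14\Big(\prod_iZ_i\Big)\sum_{d=0}^{\Lambda}e_d(z). \tag{9}
$$

For complex $w$ with $|w|=4$,

$$
\Big|\prod_i(1+wz_i)\Big|\le\exp\Big(4\Big|\sum_i z_i\Big|+8\sum_i z_i^2\Big)\le2 .
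$$

Cauchy's estimate gives $|e_d(z)|\le2\cdot4^{-d}$. The sum in (9) is therefore within $4^{-\Lambda}$ of $\prod_i(1+z_i)$, and (9) cancels the density (8) up to the constant $1/4$.

Consequently, the sub-probability law of a block accepted in one trial is within $C(\tau+e^{-\Lambda})$, in $L^1$, of one quarter of the true block law. The same bound holds for the probability that the trial outputs $\bot$.

Trials are independent given the pilot and the starting history. After $5\Lambda$ trials, the sampled block is within $C\Lambda(\tau+e^{-\Lambda})$ of its true law.

Couple the two procedures block by block. The total variation distance is at most the sum of these errors, averaged over the histories of the *true* procedure. Those histories are independent of the new pilot, so Section C.3 gives

$$
\sum_{\rm blocks}\mathbb E\tau\le\Pr(P=\bot)+CKLe^{-\lambda}.
$$

Since $\Lambda\ge C\log(2KLn)$, Lemma 3 follows. Q.E.D.

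## D PROOF OF THEOREM 1

First let $m=0$. Choose

$$
\Lambda=\lceil C\ell^2\rceil,\qquad Q=\Lambda^{10},\qquad
J=\Big\lceil\sqrt{\log\kappa/\log\Lambda}\Big\rceil,\qquad
T=\lceil kLQ^{J+2}/\varepsilon\rceil .
$$

**Repeated compression.** The policy is a procedure with $(K_0,L_0,n_0)=(k,L,1)$, and it never fails. Apply Lemma 3 at levels $j=0,\dots,J$, with block lengths

$$
b_0=\Big\lfloor\frac N{QL}\Big\rfloor,\qquad
b_j=\min\{K_j,b_*\}\ \ (j\ge1),\qquad b_*=\lceil Q^3\kappa^{1/J}\rceil .
$$

The hypothesis $D\le N$ ensures $b_0\ge1$. At each application, condition on the earlier pilots and treat queries to them as private computation.

Lemma 3 gives

$$
K_{j+1}b_j\le20\Lambda^2K_j,\qquad K_jn_j\le kLQ^j. \tag{10}
$$

Since $J\le2\ell$, its conditions on $\Lambda$ and $T$ hold at every level. Moreover, $K_1\le Q^2\kappa$, and $K_{j+1}\le\max\{10\Lambda^2,QK_j/b_*\}$ for $j\ge1$. Hence $K_{J+1}\le10\Lambda^2$.

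Let $\delta_j$ be the total variation distance between the output at level $j$ and the policy's payoff. It also bounds the failure probability at level $j$. Thus $\delta_{j+1}\le C\Lambda\delta_j+e^{-\Lambda/2}$, which gives $\delta_{J+1}\le\varepsilon/4$.

**The remaining rolls.** Give each remaining roll its own pilot of size $\Lambda^2n_{J+1}$. Query the first face and use the answer as its probability. Output zero if the answer is outside $[0,1]$, if the die violates the range bound in (3), or if the procedure gives up.

For a valid die, each face has a nonnegative pilot average except with probability $e^{-\Lambda}$. This is immediate if $g_c\ge0$, and follows from Bernstein's inequality if $p_c\ge1/4$. The answer is unbiased and bounded by $n_{J+1}+1$. These replacements therefore change the expected output by at most $CK_{J+1}n_{J+1}e^{-\Lambda}\le\varepsilon/4$, beyond the failure probability already counted.

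**The cost of the pilots.** We now have an algorithm of the form in Lemma 2, with $H\le\Lambda^3$ pilots. The first has size $\Lambda^7b_0L\le N/H$, so it does not contribute to $W$.

The pilot introduced at level $j\ge1$ has size at most $Qb_*n_j$. By the last assertion of Lemma 3 and (10), it receives at most

$$
2K_{J+1}\prod_{i=j}^Jb_i\le Q^JK_j
$$

queries. Summing over these pilots and the final ones gives $W\le kL\,\kappa^{1/J}Q^{2J+6}$. Since $\log T\le\Lambda$,

$$
\frac{CH^2W\log T}{N}\le\kappa^{1+1/J}Q^{2J+7}\le D\le N .
$$

Lemma 2, with accuracy $\varepsilon/2$, proves (1) for $m=0$.

**Retained records.** Fix a set $S$ of at most $m$ times and records $x_S$. Define a policy that uses these records at the times in $S$. It earns the original payoff if the retention times are exactly $S$, and zero otherwise. It stops with payoff zero at any request to retain a record outside $S$, so it needs no retention.

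The original value is the sum over $S$ of the values of these policies, averaged over independent $x_S$ drawn from $\pi$. There are at most $(k+1)^m$ sets $S$. Use $m$ bank records for $x_S$, and apply the case $m=0$ to the remaining $N-m\ge N/2$ records with accuracy $\varepsilon(k+1)^{-m}$. This replaces $\log(kL/\varepsilon)$ by at most $2\ell$. Summing the scores proves the theorem. Q.E.D.

## E PROOF OF THEOREM 2

Let $K=\lfloor L/2\rfloor$ and $\mathcal X=\{1,\dots,K\}\times\{0,1\}$. The grader reveals the record. For a large constant $C_1$, put

$$
s^2=\frac{C_1K\log(2L)}k,\qquad
d=\min\Big\{\Big\lfloor\frac K{20s^2N}\Big\rfloor,\ \Big\lfloor\frac NK\Big\rfloor+1\Big\}.
$$

The hypotheses give $1\le d\le2N/K$, and hence $sd\le1/3$.

Draw independent $B_1,\dots,B_K\sim\mathrm{Binomial}(d,1/2)$, and set

$$
\theta_j=\tfrac12+s(B_j-d/2)\in[\tfrac13,\tfrac23].
$$

A record is $(j,Y)$, where $j$ is uniform and $Y\sim\mathrm{Bernoulli}(\theta_j)$. Let $F_a$ be the resulting population conditioned on $\sum_jB_j\equiv a\pmod2$.

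**The policy separates the populations.** It estimates each $\theta_j$, rounds to the nearest possible value, and pays the parity of the decoded sum. Chernoff's and Hoeffding's inequalities bound the probability of any decoding error by

$$
Ke^{-k/(8K)}+2Ke^{-ks^2/(4K)}\le0.01 .
$$

**The rows do not.** Let $P_\theta^n$ be the law of $n$ Bernoulli trials. Its $d$-th derivative in $\theta$, divided by $P_\theta^n$, is $d!$ times the elementary symmetric polynomial of degree $d$ in the independent centered scores. Orthogonality gives

$$
\|\partial_\theta^dP_\theta^n\|_1
\le d!\binom nd^{1/2}\{\theta(1-\theta)\}^{-d/2}
\le(9nd/2)^{d/2}.
$$

Up to sign, $\mathbb E[(-1)^{B_j}P_{\theta_j}^n]$ is $2^{-d}$ times a $d$-th finite difference with spacing $s$. Its $L^1$ norm is therefore at most $(9s^2nd/8)^{d/2}$, and it vanishes when $n<d$.

Condition on the first coordinates of the $N$ records, whose law is the same under both populations. Let $N_j$ be their counts. The conditional total variation distance is

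$$
\prod_{j=1}^K\big\|\mathbb E[(-1)^{B_j}P_{\theta_j}^{N_j}]\big\|_1
\le\Big(\frac{9s^2Nd}{8K}\Big)^{dK/2}\le e^{-dK},
$$

where the first inequality uses the arithmetic–geometric mean inequality.

If the first term in the definition of $d$ attains the minimum, then $dK\ge c\kappa/\log L$. If the second does, then $dK>N$. In that case some $N_j$ is less than $d$, and the distance is zero. The second case holds whenever $\kappa\ge CN\log L$. Q.E.D.
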